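# Global Convergence of Neural Optimal Transport and Barycenter Dynamics without Convex Potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

Error bounds for max-min Optimal Transport (OT) solvers require the inner, non-convex problem to be solved nearly globally. Training only makes local gradient steps. We prove that local steps suffice when the critic plays its best response, which is a least-squares regression. For regularized barycenters with general costs and arbitrary inputs, the resulting dynamics converges exponentially from every feasible start with square-integrable densities. For quadratic costs, the rate is dimension-free and polynomial in the entropic parameter $\epsilon$. It is exponential in the inverse weight of the prior, and we show that this is necessary in the underlying inequality. For transport onto a strongly log-concave distribution, we obtain a discrete algorithm that needs polynomially many regressions, each of inverse-polynomial accuracy. The main tool is a log-Sobolev inequality for couplings that holds at every $\epsilon>0$. Conforti, Lacker and Pal had proved it for large $\epsilon$.

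## 1. Introduction

Kolesov et al. (2024) express the OT barycenter problem as a game between stochastic maps and potentials whose weighted sum vanishes. They bound the error of the learned plans by two duality gaps. They do not prove that training reduces these gaps, and they list adversarial instability among the limitations of the method.

The difficulty is that the map must minimize $y\mapsto c(x,y)-f(y)$, which can have many local minima. With entropic regularization $\epsilon$, leaving one of them can take time $e^{\Omega(1/\epsilon)}$. Existing guarantees typically avoid the difficulty in one of three ways:

- **a)** they impose convexity on the learned potentials;
- **b)** they compute $c$-transforms, or entire OT plans, exactly at every step;
- **c)** they take $\epsilon$ large.

**Contribution.** We study the game when the critic best-responds to each local step of the generator. None of a)–c) is then needed.

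1. We prove a dimension-free log-Sobolev inequality for couplings, with constant $O(\epsilon^{-2})$ (Theorem 4.1).
2. We show that the generator's gradient bounds the global barycenter error of feasible plans, for any congruent potentials (Theorem 4.2). This gives global exponential convergence (Theorem 4.3). Both exponential factors in the gradient bound are necessary (Proposition 5.1).
3. For a strongly log-concave target, we prove a polynomial guarantee in discrete time with inexact, unconstrained critics (Theorem 4.4).

**Notations.** $\Pi(\mathbb P)$ denotes the plans on $\mathcal X\times\mathcal Y$ with first marginal $\mathbb P$, and $\Pi(\mathbb P,\mathbb Q)$ those which also have second marginal $\mathbb Q$. For $(X,Y)\sim\pi$, we write $\pi^{\mathcal Y}$ for the law of $Y$, $\pi(\cdot|x)$ for the law of $Y$ given $X=x$, and $\sigma_y$ for the law of $X$ given $Y=y$. The mutual information is $I(\pi)=\mathrm{KL}(\pi\|\mathbb P\otimes\pi^{\mathcal Y})$. We compare plans by
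$$\mathbf d(\pi,\pi')^2=\mathbb E_{x\sim\mathbb P}\,\mathbb W_2^2\big(\pi(\cdot|x),\pi'(\cdot|x)\big),$$
where $\mathbb W_2^2$ uses the cost $|y-y'|^2$. All gradients are taken in $y\in\mathbb R^D$. The letters $C,c_0$ denote positive universal constants.

## 2. Background

### 2.1. Regularized OT barycenters

We are given distributions $\mathbb P_k$ on compact sets $\mathcal X_k$, costs $c_k$, and weights $\lambda_k>0$ summing to one, for $k=1,\dots,K$. A tuple of plans $\pi_k\in\Pi(\mathbb P_k)$ is *feasible* if its members share a second marginal $\mathbb Q$. We minimize
$$\mathcal F(\pi_{1:K})=\sum_k\lambda_k\Big\{\mathbb E_{\pi_k}c_k+\epsilon I(\pi_k)+\tau\,\mathrm{KL}(\pi_k^{\mathcal Y}\|\mu_0)\Big\}\tag{1}$$
over feasible tuples, where $\mu_0$ is a prior. For $\tau=\epsilon$ this is the $\epsilon$-KL barycenter of Kolesov et al. (2024). For general $\tau$ it is the doubly regularized barycenter of Chizat (2023).

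**Assumption A.**

- $\mathcal Y\subset\mathbb R^D$ is compact and convex, has non-empty interior, and has diameter at most $1$.
- $\mu_0=e^{-U}dy$ on $\mathcal Y$, with $U$ convex and $C^1$.
- $c_k$ and $\nabla c_k$ are continuous, and $|\nabla c_k|\le1$.
- $0<\epsilon\le\tau\le1$.

The bounds on the diameter and on $\nabla c_k$ fix the units. The inputs $\mathbb P_k$ are arbitrary, so they may be discrete or lie on manifolds. On feasible tuples,
$$\mathcal F=\sum_k\lambda_k\big\{\mathbb E_{\pi_k}c_k+\epsilon\,\mathrm{KL}(\pi_k\|\mathbb P_k\otimes\mu_0)\big\}+(\tau-\epsilon)\,\mathrm{KL}(\mathbb Q\|\mu_0).\tag{2}$$
Compactness, lower semicontinuity and strict convexity give a unique minimizer $\pi^*_{1:K}$, with value $\mathcal F^*$.

**Considered cost functions.** A cost has *quadratic type* if it equals $-\langle a(x),y\rangle$ plus a function of $x$ plus a function of $y$. An example is $\frac12|x-Hy|^2$ with $H$ linear. We set
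$$\Gamma_\epsilon=\begin{cases}5\epsilon^{-2}&\text{if every }c_k\text{ has quadratic type},\\ 2e^{6/\epsilon}&\text{otherwise.}\end{cases}$$

### 2.2. Computational setup

The game associated with (1) is
$$\sup_{\sum\lambda_kf_k=0}\ \inf_{\pi_k\in\Pi(\mathbb P_k)}\ \Big\{\mathcal F(\pi_{1:K})-\sum_k\lambda_k\mathbb E_{\pi_k}f_k(Y)\Big\}.\tag{3}$$
The generator keeps each input $x$ fixed and moves its output $y$ by small steps. As in Kolesov et al. (2024), the goal is a conditional sampler that also applies to unseen inputs.

A plan with density $p(x,y)$ relative to a product reference measure is *regular* if $\sqrt{p(x,\cdot)}\in H^1_{\rm loc}$ for almost every $x$ and $\int|\nabla\log p|^2d\pi<\infty$.

## 3. Related works

**Max-min OT solvers.** Makkuva et al. (2020) use convex potentials, whereas Korotin et al. (2023) and Kolesov et al. (2024) use unconstrained ones. Chu et al. (2026) analyze spurious optimizers of the game. Selitskiy & Millard (2026) stress that the payoff stops depending on the potential once the map is correct. In general mean-field games, simultaneous Langevin descent-ascent can oscillate (Mourrat & Pillaud-Vivien, 2026).

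**Methods with exact inner solves.** Chizat (2023) proves global convergence of a flow of $\mathbb Q$ that solves $K$ entropic OT problems at every instant. Sinkhorn's algorithm has rates polynomial in $\epsilon$ under log-concavity (Chizat et al., 2024), but each iteration evaluates global soft $c$-transforms.

**Flows of couplings.** Descent along marginal-preserving directions goes back to Angenent et al. (2003). Subtracting a conditional mean force is the adaptive biasing force method, analyzed by Lelièvre et al. (2008). The closest work is Conforti, Lacker & Pal (2023). They use this drift for entropic OT between two fixed marginals, and prove exponential convergence when $\epsilon$ is sufficiently large. Sadr et al. (2024) study the noiseless version. We borrow the drift from these works. To our knowledge, the rates for small $\epsilon$, the stability under regression error, and the barycenter results are new.

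## 4. Proposed Method

We derive the dynamics in §4.1, state its guarantees in §4.2, and give a discrete algorithm in §4.3. The proofs are in Appendix A, which ends with an informal account of the main idea.

### 4.1. Best-response congruent critics

Let $\pi_{1:K}$ be feasible and regular, with densities $p_k$ relative to $\mathbb P_k\otimes\mu_0$. Put $w=d\mathbb Q/d\mu_0$ and define
$$g_k(y)=\mathbb E_{\pi_k}[\nabla c_k(X,Y)\mid Y=y],\qquad \bar g=\sum_k\lambda_kg_k,$$
$$e_k=\nabla\log\frac{p_k}{w}+\frac{\nabla c_k-g_k}{\epsilon},\qquad r=\nabla\log w+\frac{\bar g}{\tau},$$
$$\mathcal R=\sum_k\lambda_k\|e_k\|^2_{L^2(\pi_k)}+\|r\|^2_{L^2(\mathbb Q)}.$$
Note that $\mathbb E_{\pi_k}[e_k\mid Y]=0$.

Write $v_k=\nabla f_k$. The gradient of the payoff in (3) with respect to the $k$-th output is, up to the weight $\lambda_k$,
$$G_k=\nabla c_k+\epsilon\nabla\log p_k+(\tau-\epsilon)\nabla\log w-v_k=\epsilon e_k+\tau r+(g_k-\bar g-v_k).\tag{4}$$
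Congruence means $\sum_k\lambda_kv_k=0$, and it makes the three terms orthogonal:
$$\sum_k\lambda_k\|G_k\|^2=\epsilon^2\sum_k\lambda_k\|e_k\|^2+\tau^2\|r\|^2+\sum_k\lambda_k\|g_k-\bar g-v_k\|^2\ \ge\ \epsilon^2\mathcal R.\tag{5}$$

At a feasible tuple the payoff does not depend on the critic. A small generator step lowers it in proportion to (5), so a critic that anticipates the step minimizes (5). We allow the critic to be any congruent tuple of vector fields. Its best response is then $v_k=g_k-\bar g$, which is found by $K$ least-squares regressions.

We let the outputs move with velocity $-\tau(e_k+r)$. For $\tau=\epsilon$ this is exactly $-G_k$. For $\tau>\epsilon$ the conditionally centered component is accelerated by the factor $\tau/\epsilon$, which removes any need to estimate densities. The resulting dynamics is
$$dY_k=\big(b_k(X_k,Y_k)-\tau\nabla U(Y_k)\big)dt+\sqrt{2\tau}\,dB_k,\qquad b_k=-\frac\tau\epsilon(\nabla c_k-g_k)-\bar g.\tag{6}$$
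Here $X_k\sim\mathbb P_k$ is fixed, $Y_k$ is reflected at $\partial\mathcal Y$, and $g_k$ is computed from the current law. We interpret (6) through its forward equation, stated in §A.4.

### 4.2. Quality bounds and global convergence

Our first result concerns a single plan.

**Theorem 4.1 (Log-Sobolev inequality at every $\epsilon$).** Let $\nu=e^{-V}dy$ be a probability measure on a closed convex set with non-empty interior, where $V$ is finite and $\alpha$-strongly convex on that set. Let $a:\mathcal X\to\mathbb R^D$ be measurable with values in a ball of radius $R$. Let $\pi^*$ minimize $-\mathbb E\langle a(X),Y\rangle+\epsilon I$ over $\Pi(\mathbb P,\nu)$, and let $\sigma^*_y$ be its conditional laws of $X$.

For every regular $\pi=p\,(\mathbb P\otimes\nu)\in\Pi(\mathbb P)$, with $m(y)=\int a\,d\sigma_y$,
$$\int\mathrm{KL}(\sigma_y\|\sigma_y^*)\,d\pi^{\mathcal Y}(y)\le\Big(\frac1\alpha+\frac{4R^2}{\alpha^2\epsilon^2}\Big)\int\Big|\nabla\log p-\frac{a(x)-m(y)}\epsilon\Big|^2d\pi.\tag{7}$$
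The same bound holds if $a(x)=x$ and $\mathbb P$ is $R^{-2}$-strongly log-concave on $\mathbb R^D$.

When $\pi^{\mathcal Y}=\nu$, the left side is $\mathrm{KL}(\pi\|\pi^*)$. The integral on the right is then the $y$-part of the projected Fisher information of Conforti et al. (2023). Thus (7) removes their restriction on $\epsilon$ for strongly log-concave marginals.

In the barycenter problem, the marginal $\mathbb Q$ changes during training and need not be log-concave. The next theorem handles this.

**Theorem 4.2 (Quality bounds from the gradient).** Under Assumption A, every regular feasible tuple satisfies
$$\epsilon\sum_k\lambda_k\mathrm{KL}(\pi_k\|\pi_k^*)\le\mathcal F(\pi_{1:K})-\mathcal F^*\le e^{C/\tau}\,\Gamma_\epsilon\,\mathcal R.\tag{8}$$
Consequently, for any congruent $C^1$ potentials, these quantities are at most $e^{C/\tau}\Gamma_\epsilon\,\epsilon^{-2}\sum_k\lambda_k\|G_k\|^2$.

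**Theorem 4.3 (Global convergence).** Under Assumption A, start from any feasible tuple with $p_k\in L^2(\mathbb P_k\otimes\mu_0)$. Then (6) has a unique feasible weak solution for all $t\ge0$, and
$$\epsilon\sum_k\lambda_k\mathrm{KL}(\pi_k(t)\|\pi^*_k)\le\mathcal F(\pi(t))-\mathcal F^*\le e^{-\kappa t}\big(\mathcal F(\pi(0))-\mathcal F^*\big),\qquad\kappa=\frac{\epsilon\,e^{-C/\tau}}{\Gamma_\epsilon}.$$

The start $\pi_k=\mathbb P_k\otimes\mu_0$ has $\mathcal F-\mathcal F^*\le1$. For costs of quadratic type, the average KL error therefore falls below $\delta\in(0,1)$ by time
$$5\epsilon^{-3}e^{C/\tau}\log\frac1{\epsilon\delta}.$$
This time does not depend on $D$, $K$, the weights or the inputs.

**Relation to prior works.** Theorem 4.2 of Kolesov et al. (2024) bounds the error by duality gaps, which are defined through global optimization problems. For feasible plans, (8) replaces them by a gradient norm. Theorem 4.3 with $\tau=\epsilon$ covers their $\epsilon$-KL barycenter for general smooth costs. Separating $\tau$ from $\epsilon$ shows that, for quadratic costs, reducing the blur of the plans has only a polynomial price.

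### 4.3. Computational algorithm

Take the quadratic cost, rescale time in (6) by $\epsilon/\tau$, and formally send $\tau\to\infty$. The inputs decouple, and each is transported onto $\mu_0$. This is the Neural OT problem with a prescribed target, such as a Gaussian latent prior. In this case we can analyze a discrete method with imperfect critics.

> **Algorithm 1.** Let $X\sim\mathbb P$, and let $T_0$ be any square-integrable initial output. For $n=0,1,\dots$:
>
> 1. Set $Y_n=T_n+\sqrt{2\epsilon h}\,\xi_n$, with fresh $\xi_n\sim\mathcal N(0,I_D)$.
> 2. Fit a critic $\widehat m_n$ by least-squares regression of $X$ on $Y_n$.
> 3. Set $T_{n+1}=Y_n+h\big(X-\widehat m_n(Y_n)-\epsilon\nabla U(Y_n)\big)$.

Once the critics are fixed, $T_n$ is a residual network with input $x$ and noise $(\xi_0,\dots,\xi_{n-1})$. All expectations below refer to a fresh input and fresh noise.

**Theorem 4.4 (Polynomial convergence with inexact critics).** Let $\mu_0=e^{-U}dy$ on $\mathbb R^D$ with $0\prec\alpha I\preceq\nabla^2U\preceq LI$. Let $\mathbb P$ be any compactly supported distribution on $\mathbb R^D$, and put $s^2=\mathbb E|X-\mathbb EX|^2$. For $\epsilon>0$, let $\pi^*$ minimize $\frac12\mathbb E|X-Y|^2+\epsilon I$ over $\Pi(\mathbb P,\mu_0)$.

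Suppose that $h\le\alpha/(16\epsilon L^2)$ and that the critics are Borel functions with
$$\mathbb E\big|\widehat m_n(Y_n)-\mathbb E[X|Y_n]\big|^2\le\eta^2\quad\text{for all }n.$$
Then $\pi_n=\mathrm{Law}(X,T_n)$ satisfies
$$\mathbf d(\pi_n,\pi^*)^2\le e^{-\alpha\epsilon hn/4}\,\mathbf d(\pi_0,\pi^*)^2+\frac{20\,\eta^2}{\alpha^2\epsilon^2}+\frac{20\,h\,(s^2+\epsilon^2LD)}{\alpha\epsilon}.\tag{9}$$
Moreover, the transport cost $\frac12\mathbb E_{\pi^*}|X-Y|^2$ exceeds the unregularized optimum by at most $\epsilon D$.

The quantity $\eta^2$ bounds the excess risk of the regression. The critics need not be gradients, monotone, or continuous. To reach $\mathbf d\le\delta$, it suffices to have $\eta\le\alpha\epsilon\delta/8$ and, with a suitable $h$,
$$n=O\Big(\Big(\frac{L^2}{\alpha^2}+\frac{s^2+\epsilon^2LD}{\alpha^2\epsilon^2\delta^2}\Big)\log\Big(2+\frac{\mathbf d(\pi_0,\pi^*)}{\delta}\Big)\Big).$$

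Choosing $\epsilon=\theta/D$ gives a plan within $\delta$ of a $\theta$-optimal classical OT plan, after polynomially many regressions. This also treats the unregularized barycenter of $\mathbb P$ and $\mu_0$. Its optimal value is $\lambda_1\lambda_2$ times the OT cost (Agueh & Carlier, 2011), so the law of $\lambda_1X+\lambda_2T_n$ is within $\delta$, in $\mathbb W_2$, of a $\theta$-optimal barycenter.

## 5. Analytical Illustrations

Two examples account for the exponential factors in (8).

**Proposition 5.1.** There are instances satisfying Assumption A, and regular feasible tuples with $\mathcal F-\mathcal F^*\ge c_0$, in each of the following situations.

1. The costs are $\frac12|x-y|^2$, $K=D=2$, $\tau$ is small, $\epsilon\le\tau$ is arbitrary, and $\mathcal R\le e^{-c_0/\tau}$.
2. The costs are a fixed polynomial, $D=1$, $\tau=1$, $\epsilon$ is small, and $\mathcal R\le e^{-c_0/\epsilon}$.

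In the first example, two pairs of atoms are matched the wrong way, and the barycenter must cross a nearly empty region to correct the matching. In the second, a non-quadratic cost creates two distant interfaces that exchange mass very slowly. So the factor $e^{C/\tau}$ is needed even for quadratic costs, and the polynomial dependence on $\epsilon$ does not extend to all smooth costs.

## 6. Discussion

**Potential impact.** Max-min OT solvers usually take many generator steps per critic step, in order to approximate a $c$-transform. Our results support the opposite schedule, with a critic trained by regression. Transport onto a strongly log-concave prior then reduces to supervised learning, and regression errors do not accumulate over the iterations.

**Limitations.** **(a)** We analyze best-response vector critics and generator steps in function space. We do not prove convergence of the parameter updates used by Kolesov et al. (2024). **(b)** For general barycenters, the convergence result concerns the regularized problem in continuous time with exact critics. **(c)** Theorem 4.4 assumes a regression accuracy. The sample size and network size needed to attain it depend on the data and may be large in high dimension. **(d)** We report no experiments.

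## A. Proofs

We use the following standard facts. In (F2) and (F3), $\nu$ is as in Theorem 4.1.

**(F1)** Suppose that $a\in L^2(\mathbb P)$ and that $\nu$ has a finite second moment. The entropic optimizer for the cost $-\langle a(x),y\rangle$ has density $e^{(\langle a(x),y\rangle-\varphi(x)-\psi(y))/\epsilon}$ relative to $\mathbb P\otimes\nu$. Here $\varphi\in L^1(\mathbb P)$ and $\psi\in L^1(\nu)$, with
$$\psi(y)=\epsilon\log\int e^{(\langle a(x),y\rangle-\varphi(x))/\epsilon}d\mathbb P(x),$$
and the symmetric formula holds for $\varphi$ (Nutz, 2021, §4). For bounded costs, both potentials are bounded.

**(F2)** If $\mu$ has finite Fisher information relative to $\nu$, and $(Y,Z)$ is a $\mathbb W_2$-optimal coupling of $\mu$ and $\mu'$, then
$$\mathrm{KL}(\mu\|\nu)-\mathrm{KL}(\mu'\|\nu)\le\mathbb E\Big\langle\nabla\log\frac{d\mu}{d\nu}(Y),Y-Z\Big\rangle-\frac\alpha2\mathbb E|Y-Z|^2$$
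(Ambrosio et al., 2008, §§9.4, 10.1, 10.4).

**(F3)** If $\log(d\nu'/d\nu)$ has oscillation at most $M$, then
$$\mathrm{KL}(\mu\|\nu')\le\frac{e^M}{2\alpha}\int\Big|\nabla\log\frac{d\mu}{d\nu'}\Big|^2d\mu.$$
This combines the Bakry–Émery and Holley–Stroock theorems (Bakry et al., 2014, Ch. 5).

**(F4)** Write $\mathcal H(\mu)=\int\mu\log\mu\,dy$ and $\mu_t=\mu*\mathcal N(0,2tI)$. For measures with finite second moments and $\mathcal H(\mu')<\infty$,
$$\mathbb W_2^2(\mu_t,\mu')\le\mathbb W_2^2(\mu,\mu')-2t\big(\mathcal H(\mu_t)-\mathcal H(\mu')\big)$$
(Durmus et al., 2019, Lemma 5).

**(F5)** If two measures have densities at most $M$ relative to a log-concave $\mu_0$, so does their displacement interpolation. Indeed, by the Jacobian formula of McCann (1997), the logarithm of the relative density is convex along trajectories.

**(F6)** Under Assumption A, the Neumann semigroup $S_t$ of the form $\tau\int|\nabla\zeta|^2d\mu_0$ satisfies $\|\nabla S_t\zeta\|_\infty\le\|\zeta\|_\infty/\sqrt{2\tau t}$ (Ambrosio et al., 2014, §6).

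### A.1. The basic identity

**Lemma A.1.** Let $\pi^*$ be as in (F1). Let $(X,Y,Z)$ be any triple with $(X,Z)\sim\pi^*$ and $(X,Y)\sim\pi$, where $I(\pi)<\infty$ and $\mathbb E|Y|^2<\infty$. Put $m(y)=\int a\,d\sigma_y$. Then
$$\mathbb E\langle a(X)-m(Y),Y-Z\rangle=\epsilon\Big(I(\pi)-I(\pi^*)-\mathbb E\,\mathrm{KL}(\sigma_Y\|\sigma^*_Z)\Big).\tag{10}$$

*Proof.* By (F1),
$$\epsilon\,\mathrm{KL}(\sigma_y\|\sigma_z^*)=\epsilon\,\mathrm{KL}(\sigma_y\|\mathbb P)-\langle m(y),z\rangle+\int\varphi\,d\sigma_y+\psi(z).$$
Average over $(Y,Z)$, using $\mathbb E\sigma_Y=\mathbb P$:
$$\epsilon\,\mathbb E\,\mathrm{KL}(\sigma_Y\|\sigma_Z^*)=\epsilon I(\pi)-\mathbb E\langle m(Y),Z\rangle+\int\varphi\,d\mathbb P+\int\psi\,d\nu.$$
Again by (F1), the last two terms sum to $\mathbb E\langle a(X),Z\rangle-\epsilon I(\pi^*)$. Finally, $\mathbb E\langle a(X)-m(Y),Y\rangle=0$. ∎

### A.2. Proof of Theorem 4.1

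Let $J$ be the integral on the right of (7). Regularity and (F3) give $\mathrm{KL}(\pi\|\mathbb P\otimes\nu)<\infty$. Hence $I(\pi)$ and $\mathbb E|Y|^2$ are finite.

Given $X=x$, couple $Y\sim\pi(\cdot|x)$ and $Z\sim\pi^*(\cdot|x)$ optimally, measurably in $x$. Put $d^2=\mathbb E|Y-Z|^2$. We have
$$\mathbb E_x\mathrm{KL}(\pi(\cdot|x)\|\nu)\ge I(\pi),\qquad\mathbb E_x\mathrm{KL}(\pi^*(\cdot|x)\|\nu)=I(\pi^*).$$
Applying (F2) for each $x$ therefore gives
$$I(\pi)-I(\pi^*)\le\mathbb E\langle\nabla\log p(X,Y),Y-Z\rangle-\frac\alpha2d^2.$$
Combine this with (10) and Cauchy–Schwarz:
$$\mathbb E\,\mathrm{KL}(\sigma_Y\|\sigma_Z^*)+\frac\alpha2d^2\le\mathbb E\Big\langle\nabla\log p-\frac{a(X)-m(Y)}\epsilon,\,Y-Z\Big\rangle\le\sqrt J\,d.$$
It follows that
$$d^2\le\frac{4J}{\alpha^2},\qquad\mathbb E\,\mathrm{KL}(\sigma_Y\|\sigma_Z^*)\le\frac J{2\alpha}.\tag{11}$$

It remains to replace $Z$ by $Y$. The formula in (F1) defines $\psi$ on all of $\mathbb R^D$, and $\nabla^2\psi(y)=\mathrm{Cov}_{\sigma_y^*}(a)/\epsilon\preceq(R^2/\epsilon)I$. Hence
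$$\log\int\frac{d\sigma_z^*}{d\sigma_y^*}\,d\sigma_z^*=\frac{\psi(2z-y)-2\psi(z)+\psi(y)}\epsilon\le\frac{R^2|y-z|^2}{\epsilon^2}.$$
The entropy inequality $\int u\,d\sigma\le\mathrm{KL}(\sigma\|\sigma')+\log\int e^ud\sigma'$ now yields
$$\mathrm{KL}(\sigma_y\|\sigma_y^*)=\mathrm{KL}(\sigma_y\|\sigma_z^*)+\int\log\frac{d\sigma_z^*}{d\sigma_y^*}\,d\sigma_y\le2\,\mathrm{KL}(\sigma_y\|\sigma_z^*)+\frac{R^2|y-z|^2}{\epsilon^2}.$$
Averaging and using (11) proves (7).

Boundedness of $a$ was used only for integrability and for the covariance bound. Suppose instead that $a(x)=x$ and $\mathbb P$ is $R^{-2}$-strongly log-concave. Since $\varphi$ is convex, $\psi$ is finite everywhere and every $\sigma^*_y$ is $R^{-2}$-strongly log-concave. Its covariance is at most $R^2I$, so the same proof applies. ∎

### A.3. Proof of Theorem 4.2

For a cost $c$, an input $\mathbb P$ and a bounded measurable $\varphi$, define
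$$\psi^\varphi(y)=\epsilon\log\int e^{-(c(x,y)+\varphi(x))/\epsilon}d\mathbb P(x),\qquad\sigma_y^\varphi=e^{-(c(\cdot,y)+\varphi+\psi^\varphi(y))/\epsilon}\,\mathbb P.$$
Fix $y_0\in\mathcal Y$ and let $\nu\propto e^{-|y-y_0|^2/2}\mu_0$. This measure is $1$-strongly log-concave.

**Lemma A.2.** Let $c$ be one of the costs $c_k$, let $\mathbb P$ be any distribution on its input space, and let $\pi=p\,(\mathbb P\otimes\nu)\in\Pi(\mathbb P)$ be regular. Put $g(y)=\int\nabla c\,d\sigma_y$ and
$$J=\int\big|\nabla\log p+(\nabla c-g)/\epsilon\big|^2d\pi.$$
Then some bounded $\varphi$ satisfies $\int\mathrm{KL}(\sigma_y\|\sigma_y^\varphi)\,d\pi^{\mathcal Y}\le\Gamma_\epsilon J$.

*Proof.* If $c$ has quadratic type, the bound $|\nabla c(\cdot,y_0)|\le1$ places $a$ in a unit ball. Theorem 4.1 gives the constant $1+4\epsilon^{-2}\le5\epsilon^{-2}$.

For a general cost, subtract $c(x,y_0)$, so that $|c|\le1$. Define
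$$\omega=\int p\,d\mathbb P,\qquad\tilde\omega=\int pe^{c/\epsilon}d\mathbb P,\qquad N=\tilde\omega/\omega\in[e^{-1/\epsilon},e^{1/\epsilon}],$$
with $N=1$ where $\omega=0$. Let $\nu_x\propto e^{-c(x,\cdot)/\epsilon}N\,\nu$. The density of $\pi(\cdot|x)$ relative to $\nu_x$ is proportional to $q=pe^{c/\epsilon}/N$.

Put $\chi=\nabla\log(p/\omega)+(\nabla c-g)/\epsilon$. This is the conditionally centered part of the vector field in $J$, so $\int|\chi|^2d\pi\le J$. Differentiation gives
$$\nabla\log q=\nabla\log p+\frac{\nabla c-g}\epsilon-\int\chi\,\frac{e^{c/\epsilon}}N\,d\sigma_y.$$
To justify this in the weak sense, replace $N$ by $(\tilde\omega+\delta)/(\omega+\delta)$ and let $\delta\downarrow0$. The logarithmic gradients are dominated by $|\nabla\log\omega|+|\nabla\log\tilde\omega|\in L^2(\pi)$.

The function $e^{c/\epsilon}/N$ is a probability density relative to $\sigma_y$ and is at most $e^{2/\epsilon}$. Jensen's inequality therefore gives $\int|\nabla\log q|^2d\pi\le4e^{2/\epsilon}J$. By (F3) with $M=4/\epsilon$,
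$$\mathbb E_x\mathrm{KL}(\pi(\cdot|x)\|\nu_x)\le2e^{6/\epsilon}J.$$
Under the plan $\mathbb P(dx)\nu_x(dy)$, the conditional laws of $X$ have the form $\sigma^\varphi_y$ with $\varphi$ bounded. The chain rule for KL completes the proof. ∎

We now prove (8). Write $J_0=\int|r|^2d\mathbb Q$ and $A=1+1/\tau$.

**Step 1: $\mathbb Q$ is close to a bounded perturbation of the prior.** We claim that
$$\mathbb Q(|\log w|\ge2A)\le4e^{2A}J_0.\tag{12}$$

Fix $t\in\mathbb R$ and put
$$E_0=\{\log w\le t\},\qquad E_1=\{\log w\ge t+A\},\qquad E=\{t<\log w<t+A\}.$$
Let $u$ be $\log w$ clipped to $[t,t+A]$. It is a Lipschitz function of $\sqrt w\in H^1$, and $|\nabla u|\le1/\tau+|r|\mathbf 1_E$ because $|\bar g|\le1$.

Suppose that $\beta=\min\{\mu_0(E_0),\mu_0(E_1)\}>0$. Integrate $\nabla u$ along the displacement interpolation from $\mu_0(\cdot|E_0)$ to $\mu_0(\cdot|E_1)$. Its trajectories have length at most $1$, and its densities are at most $1/\beta$ by (F5). The density bound also permits approximating $u$ by smooth functions. We obtain
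$$A\le\frac1\tau+\beta^{-1/2}\|r\mathbf 1_E\|_{L^2(\mu_0)}.$$
Since $w\ge e^t$ on $E$,
$$\min\{\mu_0(\log w\le t),\ \mu_0(\log w\ge t+A)\}\le e^{-t}\int_{\{t<\log w<t+A\}}|r|^2d\mathbb Q.\tag{13}$$
This also holds when $\beta=0$.

For $t=jA$ with integer $j\ge1$, Markov's inequality shows that the second term attains the minimum. Hence
$$\mathbb Q\big((j+1)A\le\log w<(j+2)A\big)\le e^{2A}\int_{\{jA<\log w<(j+1)A\}}|r|^2d\mathbb Q.$$
Summing over $j$ gives $\mathbb Q(\log w\ge2A)\le e^{2A}J_0$.

If $e^{2A}J_0\ge1/4$, then (12) is trivial. Otherwise,
$$\mathbb Q(-1\le\log w<2A)\ge\tfrac34-\tfrac1e>\tfrac13,$$
and so $\mu_0(\log w\ge-1)\ge e^{-2A}/3$. Apply (13) with $t=-1-A$, and bound the minimum from below by the product of its two terms. This gives
$$\mathbb Q(\log w\le-1-A)\le e^{-1-A}\mu_0(\log w\le-1-A)\le3e^{2A}J_0.$$
Since $A\ge1$, (12) follows.

Let $\ell$ be $\log w$ clipped to $[-2A,2A]$. From (12) and $|\nabla\log w|\le1/\tau+|r|$ we get
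$$\int|\nabla\log w-\nabla\ell|^2d\mathbb Q\le(8\tau^{-2}e^{2A}+2)J_0\le e^{C/\tau}J_0.\tag{14}$$

**Step 2: the conditional laws of the inputs are close to Gibbs form.** Let $\varrho(y)\propto e^{-\ell(y)-|y-y_0|^2/2}$, normalized by $\int\varrho\,d\mathbb Q=1$. Then $\sup\varrho/\inf\varrho\le e^{4A+1/2}$.

The plan $\tilde\pi_k=\varrho\,\pi_k$ has the same conditional laws $\sigma_{k,y}$ as $\pi_k$. Its first marginal $\tilde{\mathbb P}_k$ has a density relative to $\mathbb P_k$ that is bounded above and away from zero. Relative to $\tilde{\mathbb P}_k\otimes\nu$, the plan is regular, and its density $\tilde p_k$ satisfies
$$\nabla\log\tilde p_k+(\nabla c_k-g_k)/\epsilon=e_k+\nabla\log w-\nabla\ell.$$

Apply Lemma A.2 to $\tilde\pi_k$. The Gibbs laws can be written with base measure $\mathbb P_k$ by absorbing $\log(d\tilde{\mathbb P}_k/d\mathbb P_k)$ into the potential. Remove the weight $\varrho$ from both sides and use (14). We obtain bounded functions $\varphi_k$ such that
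$$\Delta:=\sum_k\lambda_k\int\mathrm{KL}(\sigma_{k,y}\|\sigma_y^{\varphi_k})\,d\mathbb Q\le e^{C/\tau}\Gamma_\epsilon\mathcal R.\tag{15}$$

**Step 3: a duality certificate.** Put $\bar\psi=\sum_k\lambda_k\psi^{\varphi_k}$ and $\mathbb Q^\varphi\propto e^{\bar\psi/\tau}\mu_0$. Expanding the logarithms shows that every feasible tuple $\pi'$ satisfies
$$\mathcal F(\pi')=\epsilon\sum_k\lambda_k\int\mathrm{KL}(\sigma'_{k,y}\|\sigma_y^{\varphi_k})\,d\mathbb Q'+\tau\,\mathrm{KL}(\mathbb Q'\|\mathbb Q^\varphi)+\mathcal D,\tag{16}$$
where
$$\mathcal D=-\sum_k\lambda_k\int\varphi_k\,d\mathbb P_k-\tau\log\int e^{\bar\psi/\tau}d\mu_0.$$
This is the dual objective of Chizat (2023). In particular $\mathcal F^*\ge\mathcal D$, so
$$\mathcal F(\pi)-\mathcal F^*\le\epsilon\Delta+\tau\,\mathrm{KL}(\mathbb Q\|\mathbb Q^\varphi).$$

We have $\nabla\psi^{\varphi_k}=-\int\nabla c_k\,d\sigma^{\varphi_k}_y$. Thus $\bar\psi$ has oscillation at most $1$, and Pinsker's inequality gives $\int|\bar g+\nabla\bar\psi|^2d\mathbb Q\le2\Delta$. Also,
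$$\nabla\log\frac{d\mathbb Q}{d\mathbb Q^\varphi}=r-\frac{\bar g+\nabla\bar\psi}{\tau}.$$
By (F3),
$$\mathrm{KL}(\mathbb Q\|\mathbb Q^\varphi)\le e^{1/\tau+1/2}\big(J_0+2\Delta/\tau^2\big).$$
Together with (15), this proves the second inequality in (8).

**Step 4: from values to plans.** Let $\pi^t=t\pi+(1-t)\pi^*$. By (2) and the mixture identity for KL,
$$\mathcal F^*\le\mathcal F(\pi^t)\le t\mathcal F(\pi)+(1-t)\mathcal F^*-\epsilon t\sum_k\lambda_k\mathrm{KL}(\pi_k\|\pi_k^t).$$
Subtract $\mathcal F^*$, divide by $t$, and let $t\downarrow0$. Lower semicontinuity of KL gives the first inequality in (8). The last assertion of the theorem follows from (5). ∎

### A.4. Proof of Theorem 4.3

Let $\mathsf H_k=L^2(\mathbb P_k;H^1(\mu_0))$. A *weak solution* of (6) is a tuple of plan densities with $p_k\in C_tL^2\cap L^2_t\mathsf H_k$ on bounded time intervals, such that
$$\frac d{dt}\int p_k\zeta\,d(\mathbb P_k\otimes\mu_0)=\int\langle p_kb_k-\tau\nabla p_k,\nabla\zeta\rangle\,d(\mathbb P_k\otimes\mu_0)\quad\text{for all }\zeta\in\mathsf H_k.\tag{17}$$

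**Existence and uniqueness.** For a prescribed bounded measurable drift, Lions' theorem gives a unique solution of (17) (Brezis, 2011, Thm. 10.9). Its energy estimate depends on the drift only through the supremum norm. Testing with the negative part of $p_k$ shows that $p_k\ge0$. Testing with functions of $x$ shows that the first marginal is preserved.

For tuples with possibly different marginal densities $w_k$, extend the definition of $b_k[p]$ by setting
$$\bar g=\frac{\sum_k\lambda_kw_kg_k}{\sum_k\lambda_kw_k}.$$
This is the conditional mean of $\nabla c_k$ given $Y$ when the index $k$ is also random. Conditional means are set to zero where the conditioning density vanishes. For two tuples $p,p'$,
$$w_k|g_k-g_k'|\le|w_kg_k-w_k'g_k'|+|w_k-w_k'|\le2\int|p_k-p_k'|\,d\mathbb P_k,$$
and the same argument applies to $\bar g$. With $\|p\|=\sum_k\lambda_k\|p_k\|_{L^1}$, we get
$$\sum_k\lambda_k\int p_k\,|b_k[p]-b_k[p']|\le2(1+\tau/\epsilon)\|p-p'\|,\qquad|b_k|\le1+2\tau/\epsilon.\tag{18}$$

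Let $p^0$ be constant in time, and let $p^{n+1}$ solve (17) with drift $b[p^n]$ and the given initial data. Put $\delta_n(t)=\|p^{n+1}(t)-p^n(t)\|$. Duhamel's formula, (F6) and (18) give
$$\delta_n(t)\le M\int_0^t(t-t')^{-1/2}\big(\delta_n(t')+\delta_{n-1}(t')\big)dt',$$
where $M$ depends only on $\epsilon,\tau$. For large $\Lambda$, it follows that $\sup_te^{-\Lambda t}\delta_n(t)$ decays geometrically.

The iterates therefore converge in $C_tL^1$ on bounded intervals, and they stay bounded in the energy space. Their fluxes $p^{n+1}b[p^n]$ converge in $L^1$ by (18), hence also weakly in $L^2$. So the limit solves (17). The same Duhamel estimate gives uniqueness.

**Feasibility.** Test (17) with functions of $y$. Since $\int p_k(\nabla c_k-g_k)\,d\mathbb P_k=0$, all the $w_k$ solve the same linear equation, with drift $-\bar g$. They agree initially, so they agree at all times.

**Dissipation.** Test (17) with $\log(p_k+\delta)$, integrate in time, and let $\delta\downarrow0$. The drift term converges by dominated convergence, and the diffusion term by monotone convergence. This shows that $\pi_k(t)$ is regular for almost every $t$ and that its entropy is absolutely continuous, with
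$$\frac d{dt}\int p_k\log p_k=\int\langle\nabla\log p_k,\ b_k-\tau\nabla\log p_k\rangle\,d\pi_k.$$
The same argument applies to $w$, and $c_k$ is an admissible test function. By definition, $b_k-\tau\nabla\log p_k=-\tau(e_k+r)$. Equations (2) and (4) now give
$$\begin{aligned}\frac{d\mathcal F}{dt}&=-\tau\sum_k\lambda_k\int\langle\epsilon e_k+\tau r+g_k-\bar g,\ e_k+r\rangle\,d\pi_k\\&=-\epsilon\tau\sum_k\lambda_k\|e_k\|^2-\tau^2\|r\|^2\ \le\ -\epsilon\tau\mathcal R.\end{aligned}$$
Apply Theorem 4.2 and Grönwall's lemma, and absorb the factor $\tau$ into $e^{-C/\tau}$. ∎

### A.5. Proof of Theorem 4.4

Let $\rho_n=\mathrm{Law}(X,Y_n)$, and put $t_n=\mathbf d(\pi_n,\pi^*)$ and $d_n=\mathbf d(\rho_n,\pi^*)$. Write
$$\mathcal H_n=\mathbb E_x\mathcal H(\rho_n(\cdot|x)),\qquad\mathcal H^*=\mathbb E_x\mathcal H(\pi^*(\cdot|x)).$$
All second moments are finite by induction. Hence $\mathcal H_n$ is finite, because $Y_n$ contains Gaussian noise. The value $\mathcal H^*$ is finite by (F1).

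**Noise step.** Fact (F4) and the triangle inequality give
$$d_n^2\le t_n^2-2\epsilon h(\mathcal H_n-\mathcal H^*),\qquad t_n^2\le2d_n^2+4\epsilon hD.\tag{19}$$

**Drift step.** Given $X$, couple $Y=Y_n$ optimally with $Z\sim\pi^*(\cdot|X)$. Put $B=X-\widehat m_n(Y)-\epsilon\nabla U(Y)$. We have
$$I(\rho_n)\le\mathcal H_n+\mathbb EU(Y),\qquad I(\pi^*)=\mathcal H^*+\mathbb EU(Z).$$
Lemma A.1 and the strong convexity of $U$ give, respectively,
$$\mathbb E\langle X-\mathbb E[X|Y],Y-Z\rangle\le\epsilon\big(\mathcal H_n-\mathcal H^*+\mathbb EU(Y)-\mathbb EU(Z)\big),$$
$$-\mathbb E\langle\nabla U(Y),Y-Z\rangle\le\mathbb EU(Z)-\mathbb EU(Y)-\tfrac\alpha2d_n^2.$$
Therefore
$$\mathbb E\langle B,Y-Z\rangle\le\epsilon(\mathcal H_n-\mathcal H^*)-\tfrac{\alpha\epsilon}2d_n^2+\eta d_n.$$
Since $\mathbb E|\nabla U(Z)|^2=\mathbb E\operatorname{tr}\nabla^2U(Z)\le LD$, we also have
$$\mathbb E|B|^2\le4\big(s^2+\eta^2+\epsilon^2LD+\epsilon^2L^2d_n^2\big).$$

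**Recursion.** Expand $t_{n+1}^2\le\mathbb E|Y+hB-Z|^2$ and use the first inequality in (19). The entropies cancel:
$$t_{n+1}^2\le t_n^2-\alpha\epsilon h\,d_n^2+2h\eta d_n+4h^2\big(s^2+\eta^2+\epsilon^2LD+\epsilon^2L^2d_n^2\big).$$
Young's inequality and the restriction on $h$ give
$$2h\eta d_n\le\frac{\alpha\epsilon h}4d_n^2+\frac{4h\eta^2}{\alpha\epsilon},\qquad4h^2\epsilon^2L^2\le\frac{\alpha\epsilon h}4,\qquad4h^2\eta^2\le\frac{h\eta^2}{\alpha\epsilon}.$$
Using the second inequality in (19) and $\alpha\le L$, we arrive at
$$t_{n+1}^2\le\Big(1-\frac{\alpha\epsilon h}4\Big)t_n^2+\frac{5h\eta^2}{\alpha\epsilon}+5h^2(s^2+\epsilon^2LD).$$
Iterating proves (9).

**Bias.** By (F1), $\pi^*(\cdot|x)\propto e^{-\Phi_x/\epsilon}$ with $\Phi_x=\psi+\epsilon U-\langle x,\cdot\rangle$. This function is convex. For $Z\sim\pi^*(\cdot|x)$ and any point $z$, integration by parts gives the classical estimate
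$$\mathbb E\Phi_x(Z)-\Phi_x(z)\le\mathbb E\langle\nabla\Phi_x(Z),Z-z\rangle=\epsilon D.$$
Integrate $(x,z)$ against an unregularized optimal plan. The terms $\psi+\epsilon U$ cancel, because both plans have second marginal $\mu_0$. What remains is the difference of the two transport costs. ∎

### A.6. Proof of Proposition 5.1

*Statement 1.* Let $\mu_0$ be uniform on the centered disc $\mathcal Y$ of radius $1/2$. Choose $u,v$ of length $1/2$ at an angle of $60^\circ$. Let $\mathbb P_1$ and $\mathbb P_2$ be uniform on $\{\pm u\}$ and $\{\pm v\}$, with equal weights.

Take $\varphi_k=0$ in §A.3. Then $|\bar\psi+\Psi|\le\epsilon\log2\le\tau\log2$, where
$$\Psi(y)=\tfrac14\min_\pm|y\pm u|^2+\tfrac14\min_\pm|y\pm v|^2.$$
The function $\Psi$ has global minima $1/32$ at $\pm(u+v)/2$ and strict local minima $3/32$ at $\pm(u-v)/2$. Fix an even smooth cutoff $\chi$ that equals one near the latter two points and is supported in small neighborhoods of them.

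Set $\mathbb Q\propto\chi^2\mathbb Q^\varphi$ and $\pi_k=\mathbb Q(dy)\sigma_y^{\varphi_k}(dx)$. By symmetry this tuple is feasible, and so is the tuple built from $\mathbb Q^\varphi$. We have $e_k=0$ and $r=2\nabla\chi/\chi$. On the support of $\nabla\chi$, the function $\Psi$ exceeds $3/32$ by a fixed amount. Hence, for small $\tau$,
$$\mathcal R=\frac{4\int|\nabla\chi|^2d\mathbb Q^\varphi}{\int\chi^2d\mathbb Q^\varphi}\le e^{-c_0/\tau}.$$
By (16), as $\tau\to0$,
$$\mathcal F-\mathcal F^*=\tau\,\mathrm{KL}(\mathbb Q\|\mathbb Q^\varphi)\ge-\tau\log\mathbb Q^\varphi(\operatorname{supp}\chi)\longrightarrow\tfrac1{16}.$$

*Statement 2.* Take all $K$ inputs, costs and plans equal. Let $\mathcal X=\{\pm1\}$, $\mathcal Y=[-\frac12,\frac12]$ and $c(x,y)=xy^2$, with $\mu_0$ uniform. Fix a smooth non-decreasing function $\vartheta$ equal to $0.04$ for $y\le-0.1$ and to $0.16$ for $y\ge0.1$. Define
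$$\sigma_y(x)\propto\exp\big(x(\vartheta(y)-y^2)/\epsilon\big).$$
Define the probability density $w$ by $(\log w)'=-\bar g$, and let the common input be the resulting first marginal. Then $r=0$ and $w\ge1/e$.

On the support of $\vartheta'$ we have $\vartheta(y)-y^2\ge0.03$. Hence, for small $\epsilon$,
$$\mathcal R=\int\frac{\vartheta'(y)^2}{\epsilon^2\cosh^2\big((\vartheta(y)-y^2)/\epsilon\big)}\,d\mathbb Q\le e^{-c_0/\epsilon}.$$
For small $\epsilon$, the label $+1$ has mass at least $0.01$ on $(0.35,0.39)$, and the label $-1$ has mass at least $0.01$ on $(-0.25,-0.21)$. Exchange the labels on portions of mass $0.01$. This preserves both marginals, lowers the transport cost by at least $0.0012$, and changes $\epsilon I$ by at most $\epsilon\log2$. Thus $\mathcal F-\mathcal F^*\ge c_0$. ∎

### A.7. Intuition for the basic identity

This subsection is informal and is not used in the proofs. Set $\epsilon=0$, let $Z$ be the optimal destination of $X$, and move the current output with velocity $X-\mathbb E[X|Y]$. Draw $X'$ afresh from the conditional law of $X$ given $Y$. Then
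$$\frac d{dt}\,\frac12\mathbb E|Y-Z|^2=\mathbb E\langle X',Z\rangle-\mathbb E\langle X,Z\rangle\le0,$$
because $(X',Z)$ is another coupling of the same two marginals and $(X,Z)$ is optimal. So the regression critic never increases the mean squared distance to the solution, whatever its shape.

Without noise, the motion can stall at any plan in which $Y$ determines $X$. With noise, the optimal plan is entropic, and (10) contains the extra term $\epsilon(I(\pi)-I(\pi^*))$. The Langevin part of the dynamics cancels this term, and the curvature of the prior then gives strict contraction.
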